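# A finite-feature theory of progressive differentiation in deep linear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saxe, McClelland and Ganguli showed that a deep linear network learns a taxonomy from its broadest distinctions to its finest when items have infinitely many features generated by diffusion down a tree. We determine how far the number of features can be reduced. We use their decoupled solution with vanishing initial weights, on regular trees of growing depth with fixed branching factor and mutation rate. The number of features needed for the first modes to align with the broadest distinctions is, up to a logarithm at two boundary rates, a positive power of the number of items. The exponent rises with the mutation rate, stays at one over an interval of rates, and then rises again. On this interval alignment has a sharp threshold, and we compute the threshold and the limiting alignment exactly. Beyond the interval there is a polynomially wide range of feature counts in which the earliest representations concentrate around an intermediate level of the tree and carry a vanishing amount of superordinate structure. A basic level can therefore arise from finite sampling alone, although all expected similarities between items are positive.

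---

Two observations about the growth of conceptual knowledge pull in different directions. Children tend to draw broad distinctions before narrow ones [1], yet categories at an intermediate, or basic, level often have an advantage over both [2]. A theory of semantic development should say which environments produce each pattern.

Saxe, McClelland and Ganguli [3] gave such a theory for deep linear networks. They showed that features generated by diffusion down a tree are learned from the top level to the bottom. To obtain a basic level advantage, they changed the environment and introduced negative similarities between categories. Their analysis of the diffusion takes the number of features to infinity with the tree held fixed. They treat sampling noise only for disjoint categories planted in an unstructured background, where a single coherence parameter decides whether a category is learned.

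This leaves open how many features progressive differentiation needs, and what the network does with fewer. Work on the same data model answers neighboring questions. Mossel [4] showed that logarithmically many features suffice to reconstruct a balanced tree at low mutation rates, using an algorithm designed for the task. Qin and Colwell [5] studied the distribution of sample eigenvalues, and Aizenbud et al. [6] gave sufficient sample sizes for a spectral partitioning method. Garnier-Brun, Kulka and Lucibello [7] developed a replica theory for supervised prediction of the root. These results do not determine which modes the network learns first.

Random matrix theory suggests the form of the answer. Thresholds and overlaps are known for isolated large eigenvalues [8–10], as are averaged overlaps in the bulk [11]. The closest precedent is the transition found by Lee and Schnelli [12] for spectra that thin out at their edge. Kwak, Lee and Park [13] proved a version for sample covariance eigenvalues, with independent underlying entries and a population spectrum that has a density. Local laws for dependent coordinates [14, 15] cover proportional dimensions and regular edges. Tree data fall outside these settings: the coordinates are dependent, the leading gaps can vanish polynomially, and the ratio of features to items can tend to zero or infinity.

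Here we find the required number of features at every mutation rate, with matching upper and lower bounds. We then show that at high mutation rates a shortage of features creates a basic level, and we locate it. Complete proofs are in the Supplementary Material.

## A Network in a Finitely Sampled Hierarchy

Take a tree with levels $0,\dots,D$ in which every internal node has $B\ge2$ children. Its $P=B^D$ leaves are the items. To generate a feature, give the root a uniform random sign and pass it down the tree, flipping it independently on each edge with probability $\epsilon\in(0,\frac12)$. The leaves then carry a vector $y\in\{\pm1\}^P$. We draw $N$ independent features and write

$$\hat\Sigma=\frac1N\sum_{m=1}^N y_my_m^T,\qquad \Sigma=\mathbb E\hat\Sigma,\qquad \theta=1-2\epsilon,\qquad \rho=B\theta^2 .$$

Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $\hat\Sigma$, with orthonormal eigenvectors $v^1,v^2,\dots$.

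A network $W^2W^1$ learns to map whitened one-hot codes for the items to their features. Its input-output correlation matrix has singular values $s_\alpha=(N\hat\lambda_\alpha/P)^{1/2}$ and right singular vectors $v^\alpha$, which [3] calls object analyzers. In the decoupled solution of [3], with unit time constant and common initial strength $a^0$, item $i$ has hidden coordinates $\sqrt{a_\alpha(t)}\,v_i^\alpha$ up to rotation, where

$$a_\alpha(t)=\frac{s_\alpha e^{2s_\alpha t}}{e^{2s_\alpha t}-1+s_\alpha/a^0}.$$

Set $t=\ln(1/a^0)/(2s)$ and let $a^0\to0$. Modes with $s_\alpha>s$ are then fully learned, and modes with $s_\alpha<s$ are absent. After $r$ modes have been learned, the response of each hidden neuron across items lies in

$$\mathcal R_r=\operatorname{span}(v^1,\dots,v^r).$$

We compare these spaces with the taxonomy. Let $\Pi_{\le l}$ be the orthogonal projection that replaces each item's value by the mean over its level $l$ category. Put $\Pi_0=\Pi_{\le0}$ and $\Pi_l=\Pi_{\le l}-\Pi_{\le l-1}$. The range of $\Pi_l$ consists of the distinctions made at level $l$. Its dimension is $m_0=1$ for $l=0$ and $m_l=(B-1)B^{l-1}$ otherwise.

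Two items whose last common ancestor is $k$ generations back have correlation $\theta^{2k}$. Comparing entries gives

$$\Sigma=(1-\theta^2)\sum_{k<D}\rho^k\,\Pi_{\le D-k}+\rho^D\Pi_0 .$$

Hence $\Sigma=\sum_l\lambda_l\Pi_l$, with

$$\lambda_l=(1-\theta^2)\sum_{k=0}^{D-l}\rho^k\quad(l\ge1),\qquad \lambda_0=\lambda_1+\rho^D. \tag{1}$$

These eigenvalues decrease with $l$. With infinitely many features, the modes numbered $B^{l-1}<\alpha\le B^l$ therefore lie exactly at level $l$. This is the progressive differentiation of [3].

From now on $B$ and $\epsilon$ are fixed, while $D$ and $N$ tend to infinity together. We write $o_p$ and $O_p$ for orders in probability.

## Acquiring the Broadest Distinctions

### The number of features required

**Theorem 1.** *Define $N_*$ by the table below, and suppose that $N/N_*\to\mathcal C\in[0,\infty]$. In the last row, assume that $\mathcal C$ is $0$ or $\infty$. Fix $l\ge1$ and $B^{l-1}<\alpha\le B^l$. Then, in probability,*

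$$|\Pi_lv^\alpha|^2\to q_l,\qquad |\Pi_kv^\alpha|^2\to0\quad\text{for every fixed }k\ne l .$$

| Regime | $N_*$ | Alignment $q_l$ |
|---|---|---|
| $\rho>1$ | $\dfrac{\rho-1}{1-\theta^2}\,\theta^{-2D}$ | $\dfrac{\mathcal C}{\mathcal C+\rho^{l-1}}$ |
| $\rho=1$ | $\dfrac{B}{B-1}\dfrac PD$ | $\dfrac{\mathcal C}{\mathcal C+1}$ |
| $B^{-1/2}<\rho<1$ | $\dfrac{B(1-\rho)^2(B\rho+1)}{(B\rho-1)(B\rho^2-1)}\,P$ | $\dfrac{(\mathcal C-1)_+}{\mathcal C+\beta}$ |
| $\rho=B^{-1/2}$ | $(B-1)PD$ | $(1-1/\mathcal C)_+$ |
| $\rho<B^{-1/2}$ | $\rho^{-2D}$ | $0$ at $\mathcal C=0$; $1$ at $\mathcal C=\infty$ |

*Here $\beta=\dfrac{B\rho^2-1}{(1-\rho)(B\rho+1)}$, and values at $\mathcal C=0,\infty$ are read as limits.*

Thus, for any fixed number of top levels, the infinite feature limit of [3] can be replaced by $N\gg N_*$. No smaller order suffices, since for $N\ll N_*$ these modes are asymptotically orthogonal to all the top levels.

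In terms of $g=\log_B\theta^{-2}$, we have $N_*=P^{\,\mathsf e+o(1)}$, where

$$\mathsf e=\begin{cases}g,&0<g\le1,\\ 1,&1\le g\le 3/2,\\ 2(g-1),&g\ge3/2.\end{cases}$$

The first corner is the Kesten–Stigum point $B\theta^2=1$, at which the leaves of a deep tree cease to be informative about the root. The second is at $B^3\theta^4=1$. For binary trees the corners are at $\epsilon\approx0.146$ and $\epsilon\approx0.203$. The network needs polynomially many features even for $\rho>1$, where $O(\log P)$ features suffice to reconstruct a balanced tree [4].

### Coherence of a hierarchy

The ratio $\mathcal C$ plays the role that category coherence plays for disjoint categories in [3]. For $B^{-1/2}\le\rho<1$ there is a sharp threshold at $\mathcal C=1$. It is the same for every fixed level, so all the broadest distinctions begin to align at the same feature count, and they do so in the correct order.

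The singular value of a distinction does not by itself set this count. For every $\rho<1$ the eigenvalue $\lambda_1$ tends to a constant, while $N_*$ ranges from linear in $P$ to an arbitrarily high power. In this range

$$N_*\asymp\sum_{l\ge2}m_l\Big(\frac{\lambda_l}{\lambda_1-\lambda_l}\Big)^2 ,$$

which measures the competition from all finer distinctions. This sum is the discrete counterpart of the threshold integral in [13]. It is dominated by the many distinctions near the leaves when $B\rho^2>1$, and by the few near the root when $B\rho^2<1$.

## Forming a Basic Level

A rough argument suggests what happens when features are scarce. For $\rho<1$, sampling spreads the eigenvalues of level $l$ over a width of order $\sqrt{B^l/N}$, while adjacent levels are separated by a gap of order $\rho^{D-l}$. If $B\rho^2<1$, the coarse levels merge and the fine ones stay apart. Most of the merged dimensions belong to the finest merged levels, so those levels should dominate the first modes. The next theorem confirms this last prediction.

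**Theorem 2.** *Suppose that $B\rho^2<1$ and $P\le N=o(\rho^{-2D})$. Define the real number $l_*$ by*

$$N=B^{l_*}\rho^{-2(D-l_*)},$$

*so that $l_*\le D$ and $l_*\to\infty$.*

*(a) Let $1\le r=o(B^{l_*})$, and let $l=l(D)$ be any level. Uniformly over unit vectors $v\in\mathcal R_r$,*

$$|\Pi_{\le l}v|^2\le C\,B^{\,l-l_*}+o_p(1),\qquad |v-\Pi_{\le l}v|^2\le C\,(B\rho^2)^{\,l-l_*}+o_p(1),$$

*where $C$ depends only on $B$ and $\epsilon$.*

*(b) Let $w$ be a deterministic unit vector at a fixed level. The length of its projection onto $\mathcal R_r$ tends in probability to $0$ if $r/B^{l_*}\to0$, and to $1$ if $r/B^{l_*}\to\infty$.*

Part (a) describes every hidden neuron during the early phase of learning. Its response is nearly constant within categories a bounded number of levels below $l_*$. Its response averages to nearly zero over categories a bounded number of levels above $l_*$. Part (b) shows that superordinate distinctions arrive only when the number of learned modes is comparable to the number of categories at level $l_*$.

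For example, take a binary tree with $\epsilon=1/4$, so that $N_*=P^2$. With $N\gg P^2$ features, the first modes follow the tree from the root. With $N=P^{3/2}$ features from the same process, $l_*=D/2$, and differentiation begins halfway down.

This advantage belongs to the level as a whole. The early modes are combinations of distinctions near $l_*$, and the theorem does not say that any single category there is fully learned in the early phase.

## Discussion

Progressive differentiation depends on the amount of data as well as on its hierarchical origin. Theorem 1 gives the order of the necessary amount at every mutation rate, and the full alignment curve when $B\rho^2\ge1$. Theorem 2 gives a route to a basic level that needs neither anticorrelated categories nor unequal item frequencies. It also predicts that this level moves toward the root as features are added, by one level for each factor of $1/(B\rho^2)$.

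The theorems are statements about the object analyzers. Their reading as an order in time uses the decoupled solution, with initial weights sent to zero before the tree grows. At a fixed initial scale, modes with nearly equal singular values would be learned at nearly the same time. We have also not determined the alignment in the window $N\asymp\rho^{-2D}$ when $B\rho^2<1$.

---

# Supplementary Material

Constants $c,C$ may change from line to line and do not depend on $D$ or $N$. "With high probability" means with probability tending to one. For a random variable, $\|\cdot\|_n$ is its $L^n$ norm.

## Controlling the sample covariance

### Quadratic forms of a diffused feature

Let $x=\Sigma^{-1/2}y$, so that $\mathbb Exx^T=I$.

**Lemma 1.** *For every symmetric matrix $A$,*

$$\|x^TAx-\operatorname{tr}A\|_4\le C\|A\|_F. \tag{S1}$$

*In particular, $\|x^TAx\|_4\le C\operatorname{tr}A$ when $A\succeq0$.*

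*Proof.* Order the nodes so that parents precede children, and let $\sigma_i$ be the sign at node $i$. Put $\chi_i=\sigma_i$ at the root and $\chi_i=(\sigma_i-\theta\sigma_{\mathrm{parent}(i)})/\sqrt{1-\theta^2}$ elsewhere. Each $\chi_i$ is bounded by a constant. Given the earlier nodes, it has mean $0$ and variance exactly $1$.

The vector $x$ is linear in $\chi$, say $x=O\chi$, and $OO^T=I$. The matrix $A'=O^TAO$ has the same trace and Frobenius norm as $A$, and

$$x^TAx-\operatorname{tr}A=\sum_i\Big[A'_{ii}(\chi_i^2-1)+2\chi_i\sum_{j<i}A'_{ij}\chi_j\Big].$$

Both the outer and the inner sums are martingales. Burkholder's inequality gives $\|\sum d_i\|_4^2\le C\sum\|d_i\|_4^2$ for martingale differences $d_i$. Applying it to both sums proves (S1). ∎

### Adding one feature at a time

The next lemma adds samples one by one while shifting the matrix to cancel their mean effect. This device comes from barrier arguments [16] and from the martingale interpolation of Cheng and Montanari [17]. It is also a discrete form of the method of characteristics [18]. We use it close to the upper edge of the spectrum, where we cannot afford to lose logarithmic factors.

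**Lemma 2.** *Let $x_1,\dots,x_N$ be independent copies of a vector, of any dimension, satisfying $\mathbb Exx^T=I$ and (S1). Fix $\eta>0$. Let $T\succ0$ be deterministic, with*

$$\psi:=\operatorname{tr}T^2/N\le1-\eta,\qquad K:=N/(1+\|T\|)^2\to\infty .$$

*Put $u=N+\operatorname{tr}T$. With high probability,*

$$M:=I+T^{-1}-u^{-1}\sum_mx_mx_m^T\succ0 .$$

*Moreover, $G=N^{-1/2}M^{-1}$ satisfies, for every deterministic $w$,*

$$w^TGw=(1+o_p(1))\frac{w^TTw}{\sqrt N},\qquad \operatorname{tr}G^2=\frac{\psi}{1-\psi}+o_p(1),\qquad \operatorname{tr}G^4=O_p(1/K).$$

*Proof.* Constants may depend on $\eta$. Put $h=N^{-1/2}$ and $\omega=K^{-1/16}$, so that $h\le\omega^8$. Start from $G_0=hT$. Given $G_k$ and $x=x_{k+1}$, define

$$H=G_k(I+hG_k)^{-1},\qquad \zeta=x^THx-\operatorname{tr}G_0,\qquad G_{k+1}=H+hb\,Hxx^TH .$$

Here $b=(1-h\zeta)^{-1}$ if $|h\zeta|\le\frac12$. Otherwise we set $b=1$ and call the step exceptional. In both cases $G_{k+1}\succ0$, $0<b\le2$ and $|b-1|\le2h|\zeta|$.

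Since $hu=h^{-1}+\operatorname{tr}G_0$, the Sherman–Morrison formula gives

$$G_{k+1}^{-1}=G_k^{-1}+hI-xx^T/(hu)$$

at every nonexceptional step. If no step is exceptional, then $M\succ0$ and $G_N=G$. We will also use the exact identity

$$G_{k+1}-G_k=hH(xx^T-I)H+h(b-1)Hxx^TH-h^2G_kH^2. \tag{S2}$$

Write $p_k=\operatorname{tr}G_k^2$, $f_k=\operatorname{tr}G_k^4$ and $\Delta_k=\operatorname{tr}G_k-\operatorname{tr}G_0$. Let $\nu$ be the first $k$ at which

$$p_k>2/\eta,\qquad f_k>\omega^8,\qquad\text{or}\qquad|\Delta_k|>1/\omega ,$$

with $\nu=N$ if there is none. The one-step estimates below are conditional on the past and hold for $k<\nu$.

For such $k$ we have $\|G_k\|\le\omega^2$ and $0\le\operatorname{tr}(G_k-H)\le hp_k$. By (S1),

$$\|\zeta\|_4\le C(1+|\Delta_k|),\qquad \|b-1\|_4\le Ch(1+|\Delta_k|)\le Ch/\omega .$$

The probability of an exceptional step before $\nu$ is thus at most $CN(h/\omega)^4\to0$. Put $X_j=x^TH^jx$. We show that each stopping condition is unlikely, and then treat quadratic forms.

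*The trace.* Take the trace of (S2). The first term is a martingale difference with variance at most $Ch^2$. The other terms have mean absolute value at most $Ch^2(1+|\Delta_k|)$. Hence

$$\mathbb E|\Delta_{k\wedge\nu}|\le C+Ch^2\sum_{j<k}\mathbb E|\Delta_{j\wedge\nu}| .$$

Gronwall's inequality gives $\mathbb E|\Delta_\nu|\le C$, so $\Pr(|\Delta_\nu|>1/\omega)\to0$.

*The fourth power.* Expanding the rank one update,

$$f_{k+1}=\operatorname{tr}H^4+4hbX_5+(hb)^2(4X_2X_4+2X_3^2)+4(hb)^3X_2^2X_3+(hb)^4X_2^4 .$$

Because $G_k=H(I-hH)^{-1}$, we have $\operatorname{tr}H^4+4h\operatorname{tr}H^5\le f_k$. Also $\operatorname{tr}H^5\le\omega^2f_k$ and $(\operatorname{tr}H^3)^2\le p_kf_k$. Hölder's inequality now gives

$$\mathbb Ef_{k+1}\le f_k+C\big(h^2f_k+h^3\sqrt{f_k}+h^4\big)\le(1+Ch^2)f_k+Ch^4 .$$

Both $f_0$ and $h^2$ are at most $1/K$, so $\mathbb Ef_\nu\le C/K$. In particular, $\Pr(f_\nu>\omega^8)\le C\omega^8$.

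*The second power.* We have $p_{k+1}=\operatorname{tr}H^2+2hbX_3+h^2b^2X_2^2$. The terms satisfy

$$\operatorname{tr}H^2+2h\operatorname{tr}H^3=p_k+O(h^2f_k),\qquad \mathbb E|b-1|X_3\le Ch\omega,$$

$$\|bX_2-p_k\|_2\le C\big(h/\omega+\sqrt{f_k}+h\big)\le C\omega .$$

Therefore

$$p_{k+1}-p_k=h^2p_k^2+2h(X_3-\operatorname{tr}H^3)+R_k,\qquad \mathbb E|R_k|\le Ch^2\omega .$$

The middle term is a martingale difference with variance at most $Ch^2\omega^8$. By the inequalities of Doob and Markov,

$$p_k=\psi+N^{-1}\sum_{j<k}p_j^2+o_p(1)\quad\text{uniformly in }k\le\nu .$$

The function $\bar p(s)=\psi/(1-s\psi)$ solves $\bar p'=\bar p^2$ and is at most $1/\eta$ on $[0,1]$. Gronwall's inequality gives $\max_{k\le\nu}|p_k-\bar p(k/N)|=o_p(1)$.

So with high probability no stopping condition is met and no step is exceptional. This proves all claims except the one about $w$.

*Quadratic forms.* Put $g_k=w^TG_kw$, so that $|Hw|^2\le\omega^2g_k$. The first term of (S2) contributes to $g_{k+1}-g_k$ a martingale difference with $L^2$ norm at most $Ch\omega^2g_k$. The other terms have $L^2$ norm at most $Ch^2\omega g_k$. The finite number $d=\max_k\|g_{k\wedge\nu}-g_0\|_2$ therefore satisfies $d\le C\omega(g_0+d)$. Hence $d=O(\omega g_0)$. ∎

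### The resolvent above the spectrum

For $z>\lambda_0$, let $T(z)=\Sigma(z-\Sigma)^{-1}$, with eigenvalues $\tau_l(z)=\lambda_l/(z-\lambda_l)$. Define

$$\phi(z)=\frac{\operatorname{tr}T(z)}N,\qquad \psi(z)=\frac{\operatorname{tr}T(z)^2}N,$$

$$E(z)=z(1+\phi(z)),\qquad K(z)=N(1-\lambda_0/z)^2 .$$

The function $\psi$ decreases from $\infty$ to $0$, and $E'=1-\psi$.

Suppose that $\limsup\psi(z)<1$ and $K(z)\to\infty$. Lemma 2 applies to $T(z)$, and $I+T(z)^{-1}=z\Sigma^{-1}$. Writing $E=E(z)$, we obtain with high probability

$$\hat\lambda_1<E,\qquad G(z)=\frac{E}{z\sqrt N}\,\Sigma^{1/2}(E-\hat\Sigma)^{-1}\Sigma^{1/2}. \tag{S3}$$

For deterministic $w$ we also obtain

$$w^T(E-\hat\Sigma)^{-1}w=(1+o_p(1))\,\frac zE\,w^T(z-\Sigma)^{-1}w. \tag{S4}$$

## Locating the first modes

### When sampling mixes the top levels

Let $z_*$ solve $\psi(z_*)=1$. In this subsection, put

$$T=T(z_*),\qquad u=N+\operatorname{tr}T,\qquad W=(T+T^2)/u .$$

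Then $\operatorname{tr}W=1$. The weights in $W$ have the form of the Ledoit–Péché overlaps [11] at the spectral edge. We need them for every vector in the leading subspace.

**Lemma 3.** *Suppose that $K(z_*)\to\infty$ and $1\le r=o(K(z_*))$. Let $\Pi$ be the sum of $\Pi_l$ over any deterministic set of levels. Then*

$$\sup_{v\in\mathcal R_r,\ |v|=1}\big|\,|\Pi v|^2-\operatorname{tr}\Pi W\big|=o_p(1).$$

*Proof.* Fix $\eta\in(0,\frac12)$. Define $z_*<z_a<z_b$ by $\psi(z_a)=1-\eta/20$ and $\psi(z_b)=1-\eta$, and put $\delta=z_b-z_*$. Since $E'=1-\psi$,

$$E(z_*)\le E(z_a)\le E(z_b)\le E(z_*)+\eta\delta .$$

Also $z_b\le2z_*$, because $\psi(2z_*)\le\frac14$.

We first show that, with high probability,

$$\hat\lambda_r\ge E(z_*)-\eta\delta. \tag{S5}$$

If (S5) fails, then $E(z_b)-\hat\lambda_\alpha\le2(E(z_a)-\hat\lambda_\alpha)$ for all $\alpha\ge r$. Moreover, $E(z_a)/z_a\le2E(z_b)/z_b$. By (S3), $G(z_a)$ is then bounded above by $4G(z_b)$ plus a positive semidefinite matrix of rank less than $r$. Weyl's inequalities and Cauchy–Schwarz give

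$$\operatorname{tr}G(z_a)^2\le16\operatorname{tr}G(z_b)^2+\big(r\operatorname{tr}G(z_a)^4\big)^{1/2}.$$

By Lemma 2, the left side tends in probability to $20/\eta-1$ and the right side to $16/\eta-16$. This proves (S5).

Next let $Q$ be either $I+\Pi$ or $2I-\Pi$. Put

$$T_Q=\Sigma(z_*+\delta Q-\Sigma)^{-1},\qquad u_Q=N+\operatorname{tr}T_Q\le u .$$

The matrices $Q$ and $\Sigma$ commute, and $T_Q\preceq T(z_b)$. Lemma 2 therefore applies to $T_Q$ and gives $N\hat\Sigma\prec u_Q(z_*+\delta Q)$ with high probability. Direct subtraction gives

$$z_*(u-u_Q)=\delta\operatorname{tr}[Q(I+T)T_Q].$$

Since $NE(z_*)=z_*u$, it follows from (S5) that every unit vector $v\in\mathcal R_r$ satisfies

$$z_*u-N\eta\delta\le Nv^T\hat\Sigma v\le z_*u_Q+\delta u\,v^TQv .$$

Dividing by $\delta u$ and using $N\le u$,

$$v^TQv\ge u^{-1}\operatorname{tr}[Q(I+T)T_Q]-\eta. \tag{S6}$$

It remains to replace $T_Q$ by $T$. Let $F=\delta(z_b-\Sigma)^{-1}$, so that $0\preceq F\preceq I$. Then $T(z_b)=T(I-F)$ and $T_Q\succeq T(I-2F)$. The first relation gives

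$$\operatorname{tr}T^2F\le\operatorname{tr}T^2-\operatorname{tr}T(z_b)^2=\eta N .$$

Both $T$ and $F$ are increasing functions of $\Sigma$. Chebyshev's association inequality thus gives

$$\frac{\operatorname{tr}TF}{\operatorname{tr}T}\le\frac{\operatorname{tr}T^2F}{\operatorname{tr}T^2}\le\eta .$$

Hence $\operatorname{tr}WF\le\eta$, and (S6) yields $v^TQv\ge\operatorname{tr}QW-5\eta$. The two choices of $Q$ give $\big||\Pi v|^2-\operatorname{tr}\Pi W\big|\le5\eta$. Since $\eta$ was arbitrary, the lemma follows. ∎

### When the top levels stay apart

Put $\gamma=\rho^D$ and $z_\xi=\lambda_0+\gamma\xi$ for real $\xi$. By (1), $\lambda_l=\lambda_0-\gamma c_l$, where

$$c_0=0,\qquad c_1=1,\qquad c_{l+1}=c_l+(1-\theta^2)\rho^{-l}\quad(l\ge1).$$

These numbers do not depend on $D$, and they tend to infinity if $\rho\le1$. For fixed $l$ we have $\lambda_l\asymp\lambda_0\ge\gamma$.

**Lemma 4.** *Suppose that $\lambda_0/\gamma=o(\sqrt N)$ and $\psi(z_1)\to\psi_\infty<1$, with $\psi_\infty=0$ if $\rho>1$. Fix $k\ge0$, $l\ge1$ and $B^{l-1}<\alpha\le B^l$. Then*

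$$\hat\lambda_\alpha=E(z_1)-(1-\psi_\infty)(z_1-\lambda_l)+o_p(\gamma),$$

$$\frac{\hat\lambda_\alpha}{\lambda_k}|\Pi_kv^\alpha|^2=(1-\psi_\infty)\mathbf 1_{k=l}+o_p(1).$$

*Proof.* Fix $L\ge\max(k,l)$. Let $\psi_L$ and $E_L$ be defined like $\psi$ and $E$, using only the levels $n>L$. We have

$$\frac{\tau_n(z_\xi)}{\tau_n(z_1)}=\frac{1+c_n}{\xi+c_n}.$$

For $\xi$ in a compact subset of $(-c_{L+1},\infty)$, this ratio is bounded over $n>L$. If $\rho\le1$, it also tends to one as $n\to\infty$. Each fixed level contributes $O(\lambda_0^2/(N\gamma^2))=o(1)$ to $\psi(z_1)$. Hence $\psi_L(z_\xi)\to\psi_\infty$ locally uniformly on $(-c_{L+1},\infty)$. In the same way, $\psi(z_\xi)\to\psi_\infty$ locally uniformly on $(0,\infty)$.

Rescale the spectrum by

$$e(s)=1+\frac{s-E(z_1)}{(1-\psi_\infty)\gamma}.$$

We have $E(z_1)-E_L(z_1)=O(\lambda_0^2/(N\gamma))=o(\gamma)$. Integrating $E'=1-\psi$ and $E_L'=1-\psi_L$ then shows that $e(E(z_\xi))\to\xi$ and $e(E_L(z_\xi))\to\xi$ on the respective intervals.

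Apply (S3) to $\hat\Sigma$, and also to its compression to the levels $n>L$. The projected features still satisfy (S1), and the compression has codimension $B^L$. By interlacing,

$$e(\hat\lambda_1)\le o_p(1),\qquad e(\hat\lambda_{B^L+1})\le-c_{L+1}+o_p(1). \tag{S7}$$

Identify the range of $\Pi_{\le L}$ isometrically with $\mathbb R^{B^L}$, level by level. For a fixed vector $w$ in this space, define

$$d_\alpha=\hat\lambda_\alpha^{1/2}\,\Sigma^{-1/2}\Pi_{\le L}v^\alpha,\qquad \mu_w=\sum_\alpha(w\cdot d_\alpha)^2\,\delta_{e(\hat\lambda_\alpha)} .$$

The mass of $\mu_w$ is $N^{-1}\sum_m(w\cdot x_m)^2$, which tends to $|w|^2$ in probability. Apply (S4) to $\Sigma^{-1/2}w$, using $\hat\Sigma(E-\hat\Sigma)^{-1}=E(E-\hat\Sigma)^{-1}-I$ and $z_\xi=O(\lambda_L)$. For every $\xi>0$ we obtain

$$\int\frac{\mu_w(ds)}{\xi-s}\to(1-\psi_\infty)\sum_{n\le L}\frac{|\Pi_nw|^2}{\xi+c_n}\quad\text{in probability}.$$

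Every subsequence has a further subsequence along which these limits, for rational $\xi$, and the bounds on mass and support hold almost surely. Uniqueness of the Stieltjes transform then identifies every vague limit. Thus

$$\mu_w\to(1-\psi_\infty)\sum_{n\le L}|\Pi_nw|^2\,\delta_{-c_n}$$

vaguely, in probability.

Choose disjoint closed intervals $J_0,\dots,J_L$ of positive length, centered at $-c_0,\dots,-c_L$ and lying strictly above $-c_{L+1}$. Let $Y_n$ be the matrix whose columns are the $d_\alpha$ with $e(\hat\lambda_\alpha)\in J_n$. Polarization gives

$$Y_nY_n^T\to(1-\psi_\infty)\Pi_n .$$

So with high probability $J_n$ contains at least $m_n$ rescaled eigenvalues. By (S7), at most $B^L=\sum_{n\le L}m_n$ of them lie in or above $J_L$. Each $J_n$ therefore contains exactly $m_n$, and $J_l$ contains those numbered $B^{l-1}<\alpha\le B^l$. The intervals can be arbitrarily short, which proves the first claim.

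Finally, $Y_l^TY_l$ has size $m_l$ and the same nonzero eigenvalues as $Y_lY_l^T$. It therefore tends to $(1-\psi_\infty)I$. Since also $\Pi_nY_l\to0$ for $n\ne l$, the second claim follows. ∎

## Acquiring the broadest distinctions: proof of Theorem 1

### The range $\rho\ge1$

By (1), $N_*\sim P/\lambda_1$ and $\lambda_1/\lambda_l\to\rho^{l-1}$. We first check that $N\psi(z_1)=o(N_*)$.

If $\rho>1$, then $\tau_n(z_1)\le C\rho^{-n}$. Since $B/\rho=\theta^{-2}>1$,

$$N\psi(z_1)\le C\sum_{n\le D}(B/\rho^2)^n=o\big((B/\rho)^D\big).$$

If $\rho=1$, put $j=D-n+1$. For $n\ge1$ we have $D\le nj$, so $\tau_n(z_1)\le2j/n\le2j^2/D$. Hence

$$N\psi(z_1)\le(D+1)^2+CPD^{-2}\sum_jB^{-j}j^4=o(P/D).$$

Suppose that $\mathcal C>0$. Since $(\lambda_0/\gamma)^2\le N\psi(z_1)$, Lemma 4 applies with $\psi_\infty=0$. The identity $z\tau_n=\lambda_n+(z-\lambda_n)\tau_n^2$ and $\operatorname{tr}\Sigma=P$ give

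$$E(z_1)=z_1+P/N+O(z_1\psi(z_1)).$$

Therefore $\hat\lambda_\alpha=\lambda_l+P/N+o_p(\lambda_l)$, and

$$q_l=\lim\frac{\lambda_l}{\lambda_l+P/N}=\frac{\mathcal C}{\mathcal C+\rho^{l-1}} .$$

The overlaps with other fixed levels vanish, because $\lambda_k/\hat\lambda_\alpha=O_p(1)$.

Suppose that $\mathcal C=0$. The Gram matrix of the first $\alpha$ features has diagonal entries $P$. Its other entries have second moment $\operatorname{tr}\Sigma^2\le\lambda_0P=o(P^2)$. By interlacing, $\hat\lambda_\alpha\ge(1-o_p(1))P/N$. On the other hand,

$$\hat\lambda_\alpha|\Pi_kv^\alpha|^2\le\operatorname{tr}\Pi_k\hat\Sigma ,$$

and the right side has mean $m_k\lambda_k=o(P/N)$. Thus the overlap with every fixed level vanishes.

### The range $\rho<1$, above threshold

Put $\Lambda=(1-\theta^2)/(1-\rho)$. For $n\ge1$ and $j=D-n+1$, equation (1) gives $\lambda_n=\Lambda(1-\rho^j)$ and

$$m_n=(B-1)PB^{-j},\qquad \tau_n(z_1)=(\rho^{-j}-1)\,\frac{\Lambda}{\Lambda+(2-\Lambda)\rho^{n-1}} .$$

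The last fraction is bounded between positive constants and tends to one as $n\to\infty$. Also $\tau_0(z_1)\asymp\rho^{-D}$.

If $B\rho^2>1$, dominated convergence gives

$$\frac{N\psi(z_1)}P\to(B-1)\sum_{j\ge1}\frac{(\rho^{-j}-1)^2}{B^j}=\frac{B(1-\rho)^2(B\rho+1)}{(B\rho-1)(B\rho^2-1)},$$

$$\frac{N\phi(z_1)}P\to(B-1)\sum_{j\ge1}\frac{\rho^{-j}-1}{B^j}=\frac{B(1-\rho)}{B\rho-1}.$$

That is, $N\psi(z_1)\sim N_*$ and $N\phi(z_1)\sim\beta N_*$.

If $B\rho^2=1$, the same formulas for $m_n$ and $\tau_n$ give $N\psi(z_1)\sim(B-1)PD=N_*$ and $N\phi(z_1)=O(P)=o(N_*)$. In this case and the previous one, $\gamma^{-2}=o(N_*)$.

If $B\rho^2<1$, they give $N\psi(z_1)\asymp\gamma^{-2}=N_*$ and $\phi(z_1)\le C\psi(z_1)$.

Now suppose that $\mathcal C>1$, which in the last case means $\mathcal C=\infty$. Lemma 4 applies with $\psi_\infty=1/\mathcal C$. Since $\gamma\to0$ and $\lambda_l\to\Lambda$, it gives

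$$q_l=\frac{1-1/\mathcal C}{1+\lim\phi(z_1)},$$

with vanishing overlaps at the other fixed levels. These are the values in the table.

### The range $\rho<1$, at or below threshold

Suppose that $\mathcal C\le1$, which in the last case means $\mathcal C=0$. We claim that $K(z_*)\to\infty$.

If not, pass to a subsequence on which $K(z_*)$ is bounded and $N\gamma^2$ has a limit in $[0,\infty]$. All the $\lambda_n$ lie between positive constants, so $z_*-\lambda_0=O(N^{-1/2})$.

If $N\gamma^2\to0$, then for every fixed $n$ we eventually have $\tau_n(z_*)^2\ge cN$, with $c$ independent of $n$. For large $n$ this contradicts $m_n\tau_n(z_*)^2\le N$.

Otherwise $B\rho^2\ge1$, and $z_*-\lambda_0=O(\gamma)$. It follows that $1=\psi(z_*)\ge c\,\psi(z_1)$, so $N\ge cN_*\gg\gamma^{-2}$. Hence $z_*<z_1$ eventually, and

$$1=\psi(z_*)\ge\frac{\tau_0(z_*)^2}N+\psi(z_1)-\frac{\tau_0(z_1)^2}N\ge c+(1-o(1))\frac{N_*}N .$$

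This contradicts $\mathcal C\le1$ and proves the claim.

For fixed $k$,

$$\operatorname{tr}\Pi_kW\le m_k(1+\tau_0(z_*))^2/N=m_k/K(z_*)\to0 .$$

Lemma 3 with $r=\alpha$ gives $|\Pi_kv^\alpha|^2\to0$ in probability. ∎

## Forming a basic level: proof of Theorem 2

Put $\delta_*=\rho^{D-l_*}$, so that $N\delta_*^2=B^{l_*}$. Uniformly in the level, $\lambda_n\asymp1$, and $\lambda_0-\lambda_n\asymp\rho^{D-n}$ for $n\ge1$. Thus, uniformly in $s\ge\rho^{l_*}$ and $0\le n\le D$,

$$\frac{m_n\,\tau_n(\lambda_0+s\delta_*)^2}N\asymp\frac{B^{\,n-l_*}}{(s+\rho^{\,l_*-n})^2}. \tag{S8}$$

For $s\ge1$ the right side is at most $\min\{B^{n-l_*},(B\rho^2)^{n-l_*}\}$, which decays geometrically on both sides of $l_*$. Hence $\psi(\lambda_0+s\delta_*)\to0$ as $s\to\infty$, uniformly in $D$.

For $s=\rho^i$ with $i$ a fixed positive integer, the level $n=\lfloor l_*\rfloor-i$ alone contributes at least $c(B\rho^2)^{-i}$. This exceeds one when $i$ is large. Together the two bounds give

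$$z_*-\lambda_0\asymp\delta_*,\qquad K(z_*)\asymp B^{l_*}.$$

*Part (a).* Since $z_*$ is bounded, all the $\tau_n(z_*)$ are bounded below. Therefore $\tau_n+\tau_n^2\asymp\tau_n^2$ and $u\asymp N$. By (S8),

$$\operatorname{tr}\Pi_nW\asymp\min\{B^{\,n-l_*},(B\rho^2)^{\,n-l_*}\}.$$

Sum over $n\le l$ and over $n>l$, and apply Lemma 3.

*Part (b).* The first assertion follows from (a) with $l$ fixed.

For the second, $B^{l_*}\ll r\le P$ implies $\delta_*\to0$. Choose $\tilde\delta$ and $\delta$ with

$$\delta_*\ll\tilde\delta\ll\delta\ll1,\qquad N\delta^2=o(r).$$

Put $z=\lambda_0+\delta$ and $E=E(z)$. We have $\psi(\lambda_0+\tilde\delta)\to0$ and $K(\lambda_0+\tilde\delta)\to\infty$. Applying (S3) at $\lambda_0+\tilde\delta$ and integrating $E'=1-\psi$ gives $E-\hat\lambda_1\ge(1-o(1))\delta$ with high probability.

Also $\phi(z)\le C\psi(z)\to0$, and $z-\lambda_l\sim\delta$ for fixed $l$. So (S4) gives

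$$\sum_\alpha(w\cdot v^\alpha)^2\,\frac{\delta}{E-\hat\lambda_\alpha}\to1\quad\text{in probability}.$$

The weights $(w\cdot v^\alpha)^2$ sum to one, and each fraction is at most $1+o(1)$. All but $o_p(1)$ of the weight therefore lies on modes with $E-\hat\lambda_\alpha\le2\delta$.

Suppose there are $n$ such modes. By (S3) and $\Sigma\succeq(1-\theta^2)I$, the matrix $G(z)$ has $n$ eigenvalues of size at least $c/(\delta\sqrt N)$. Lemma 2 gives $\operatorname{tr}G(z)^4=O_p(1/(N\delta^2))$, so $n=O_p(N\delta^2)=o_p(r)$. With high probability all these modes lie in $\mathcal R_r$. ∎

## References

1. F. C. Keil. *Semantic and Conceptual Development: An Ontological Perspective.* Harvard University Press, 1979.
2. E. Rosch, C. B. Mervis, W. D. Gray, D. M. Johnson, P. Boyes-Braem. Basic objects in natural categories. *Cognitive Psychology* 8, 1976.
3. A. M. Saxe, J. L. McClelland, S. Ganguli. A mathematical theory of semantic development in deep neural networks. *PNAS* 116, 2019. arXiv:1810.10531.
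4. E. Mossel. Phase transitions in phylogeny. arXiv:math/0304491.
5. C. Qin, L. J. Colwell. Power law tails in phylogenetic systems. *PNAS* 115, 2018.
6. Y. Aizenbud et al. Spectral top-down recovery of latent tree models. arXiv:2102.13276.
7. J. Garnier-Brun, F. Kulka, C. Lucibello. Statistical mechanics of linear classification on hierarchical tree data. arXiv:2611.28824.
8. J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability* 33, 2005.
9. D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statistica Sinica* 17, 2007.
10. W. Wang, J. Fan. Asymptotics of empirical eigenstructure for high dimensional spiked covariance. *Annals of Statistics* 45, 2017.
11. O. Ledoit, S. Péché. Eigenvectors of some large sample covariance matrix ensembles. arXiv:0911.3010.
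12. J. O. Lee, K. Schnelli. Extremal eigenvalues and eigenvectors of deformed Wigner matrices. *Probability Theory and Related Fields* 164, 2016.
13. J. Kwak, J. O. Lee, J. Park. Extremal eigenvalues of sample covariance matrices with general population. arXiv:1908.07444.
14. Z. Fan, R. Ma, E. Paquette, Z. Wang. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.
15. R. Ma, T. Misiakiewicz. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.
16. N. Srivastava, R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Annals of Probability* 41, 2013.
17. C. Cheng, A. Montanari. Dimension free ridge regression. *Annals of Statistics* 52, 2024.
18. P. von Soosten, S. Warzel. Random characteristics for Wigner matrices. *Electronic Communications in Probability* 24, 2019.
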